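\documentclass[pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Wishart planted ensemble: Exponentially small gaps for catalyzed annealing with field errors, and a subexponential classical algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wishart planted ensemble is a family of pairwise Ising models with a known ground state. It was proposed as a benchmark on which nonstoquastic quantum annealers might show an exponential speedup. We prove three results for $N$ spins and $\alpha N$ constraints, with any fixed $0<\alpha<1$. First, an extensive free-energy barrier surrounds the states uncorrelated with the planted solution, whatever instance-independent driver Hamiltonian is added. This requires either a positive temperature or Gaussian errors in the longitudinal fields, of fixed but arbitrarily small strength. Second, with such field errors, an annealing path that starts from a transverse field cannot acquire a macroscopic overlap with the solution without meeting an exponentially small gap. This holds for all instance-independent catalysts, stoquastic or not, of bounded locality and of strength at most comparable to the problem Hamiltonian. It remains true if a small linear number of their coefficients is tuned with knowledge of the solution. Third, the ensemble is nevertheless not exponentially hard. A classical algorithm finds the ground state in time $2^{o(N)}$ whenever the coupler matrix is stored with error $o(1)$ in operator norm, and in time $2^{\epsilon N}$ at a sufficiently small constant error. Annealing with neither thermal noise nor field errors is not covered, nor is diabatic evolution.
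\end{abstract}

\maketitle

\section{Introduction}

A first-order phase transition is the standard physical explanation for why a random optimization problem is hard. It traps thermal dynamics, and it typically forces the spectral gap of a quantum annealer to close exponentially~\cite{bapst}. Two questions follow. Can a better annealer go around the transition? Does the transition make the problem exponentially hard for every algorithm?

The Wishart planted ensemble (WPE) of Hamze, Raymond, Pattison, Biswas, and Katzgraber~\cite{wpe} raises both questions for a pairwise Ising model. Its ground state solves $M=\alpha N$ random homogeneous linear equations in $N$ spins. From the Thouless-Anderson-Palmer (TAP) equations, these authors predicted that for $\alpha<1$ the paramagnet is locally stable at every temperature, and they found such instances extremely difficult in practice. The ensemble is now a standard benchmark~\cite{chook}. They also noted its resemblance to the $p$-spin ferromagnet, in which a nonstoquastic catalyst turns a first-order transition into a continuous one~\cite{seki,nt}. They left open whether the WPE could be used to demonstrate a speedup on annealers of that kind.

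We show that the answer to both questions is negative for the WPE, in the following sense.

Theorem~\ref{thm:barrier} proves the predicted metastability for all $\alpha<1$, and shows that it survives the addition of an \emph{arbitrary} instance-independent driver. The driver may be nonstoquastic or nonlocal, and may act on ancillas. We assume only that the temperature is positive, or that the longitudinal fields carry independent Gaussian errors of some fixed strength.

Theorem~\ref{thm:gap} turns the barrier into an exponentially small gap when field errors are present. It applies to catalysts of bounded locality whose strength is at most a constant multiple of that of the problem Hamiltonian. They may be chosen, with full knowledge of the instance, from any space of small linear dimension fixed in advance. No complexity-theoretic assumption is used.

Theorem~\ref{thm:alg} gives a classical algorithm that runs in time $2^{o(N)}$ for every fixed $0<\alpha<1$, provided the error in the coupler matrix tends to zero in operator norm, however slowly. Hence an adiabatic annealer of the above kind, with fixed field errors, has an inverse gap larger than any polynomial in the running time of a classical algorithm that reads the couplers to vanishing error.

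Earlier work on catalysts mostly treats one family at a time, by mean-field theory or numerically. It has found both successes~\cite{seki,nt,albash} and failures~\cite{designing,ladder}. Closest to Theorem~\ref{thm:gap}, Nishimori and Takada~\cite{nt} report that their multiple-$X$ catalyst fails for the two-body Hopfield model and for the $p$-spin model in a bimodal random field. Worst-case obstructions have been obtained by reduction~\cite{noescape}. We know of no earlier unconditional bound for a random spin glass that is uniform over local catalysts. On the classical side, free-energy barriers for particular Gibbs measures are proved in Ref.~\cite{fp}, and a barrier uniform over convex penalties in regression is proved in Ref.~\cite{cm}.

In statistics the WPE is the noiseless endpoint of the negatively spiked Wishart model, which is conjectured to be hard for $\alpha<1$ in the presence of noise~\cite{bkw}. Lattice reduction solves it in polynomial time, but needs exponentially small noise~\cite{lll}. Our algorithm belongs to the family introduced by Blum, Kalai, and Wasserman~\cite{blum}. Kirchner and Fouque~\cite{kf} developed it for small secrets, low-density subset sum, and lattice decoding. We take from them the schedule of unequal blocks and the idea of generating samples from a Gaussian on the dual side. Rigorous analyses for modular problems appear in Refs.~\cite{del,lv}. What is new here is tolerance of a constant, adversarial error in the couplers. At such an error the associated lattice has exponentially many vectors shorter than the planted one, so the unique-decoding setting of Ref.~\cite{kf} does not apply.

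Section~\ref{sec:wpe} defines the ensemble and its finite-precision representation. Sections~\ref{sec:thermo}, \ref{sec:gap}, and \ref{sec:alg} treat the barrier, the gap, and the algorithm. The longer calculations are in the Appendix.

\section{The Wishart planted ensemble}
\label{sec:wpe}

\subsection{Generation procedure}

Let $n=N-1$, and let $P_x$ be the orthogonal projector onto $x^\perp$. The planted state $t$ is uniform on $\{\pm1\}^N$, as it is after gauge randomization. With independent $z^1,\dots,z^M\sim\mathcal N(0,I_N)$, put
\begin{equation}
K=\frac1n\sum_{\mu=1}^M (P_tz^\mu)(P_tz^\mu)^T .
\label{eq:K}
\end{equation}
This is the matrix $WW^T/N=-\tilde J$ of Ref.~\cite{wpe}. The energy $\frac12 s^TKs$ is nonnegative and, almost surely, vanishes on $\{\pm1\}^N$ only at $s=\pm t$. The overlap with the solution is $m(s)=t\cdot s/N$.

We model static errors in the longitudinal fields of a device by the problem Hamiltonian
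\begin{equation}
H_P(s)=\tfrac12 s^TKs-\eta\, g\cdot s ,
\end{equation}
where $g\sim\mathcal N(0,I_N)$ is independent of $(t,K)$ and $\eta\ge0$. The original ensemble has $\eta=0$. Functions of $s$ are identified with operators diagonal in the computational basis.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $N$ is sufficiently large. An event holds \emph{with overwhelming probability} if it fails with probability at most $e^{-cN}$, where $c>0$ depends only on the fixed parameters. We use standard concentration inequalities and random matrix norm bounds~\cite{conc}, and standard trace inequalities~\cite{trace}.

\subsection{Representing an instance}

A stored instance is a symmetric matrix $K'$. We say that it has \emph{error} $\sigma$ if $\|K'-K\|\le\sigma$. The difference may depend arbitrarily on the instance.

The off-diagonal couplers are of order $N^{-1/2}$. Rounding them to multiples of $2^{-B}N^{-1/2}$ gives $\sigma\le2^{-B}\sqrt N$. If the rounding is randomized, unbiased, and independent, it gives $\sigma=O(2^{-B})$ with overwhelming probability. Any diverging number $B$ of bits then gives $\sigma=o(1)$. The diagonal need not be stored, since replacing it by $M/N$ costs $O(\sqrt{\log N/N})$ with high probability.

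\section{Thermodynamic properties}
\label{sec:thermo}

A \emph{driver} is any Hermitian operator $D$ on the $N$ problem qubits and finitely many ancilla qubits. For a function $V$ of the spins, the free energy at temperature $T\ge0$ is
\[
\mathcal F(V)=\min_\rho\,\{\Tr\rho\,(V+D)-T\,S(\rho)\},
\]
where $\rho$ ranges over density matrices and $S$ is the von Neumann entropy. By the \emph{minimizing state} we mean the Gibbs state or, at $T=0$, the normalized projector onto the ground space. We probe the landscape by pinning the overlap near a value $\kappa$:
\[
F(\kappa)=\mathcal F\big(H_P+N(m-\kappa)^2\big).
\]

\begin{theorem}
\label{thm:barrier}
Fix $\alpha\in(0,1)$ and $T,\eta\ge0$, not both zero. Let $M=\lfloor\alpha N\rfloor$ and
\[
\chi_0=\frac1{\max(T,\eta)},\qquad b=\frac{\alpha(1-\alpha)}{4(1-\alpha+\chi_0)} .
\]
There is $\kappa_0\in(0,\frac12]$ such that, for every fixed $\kappa$ with $0<|\kappa|\le\kappa_0$ and every driver $D$ chosen independently of $(t,K,g)$,
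\[
F(\kappa)\ge F(0)+b\kappa^2N
\]
with overwhelming probability. None of the constants, including the required size of $N$, depends on $D$.
\end{theorem}

For $D=0$ and $\eta=0$ this is the stability predicted by the TAP analysis of Ref.~\cite{wpe}, in the direction of the planted state. For general $D$ there is no hope of computing $F$, so the proof compares free energies without evaluating them. If the planted vector were Gaussian, it would be one random direction in a kernel of dimension $(1-\alpha)N$, and aligning with it could only cost free energy. Weak noise makes an Ising vector act like a Gaussian one up to fourth order in the overlap.

\subsection{Planting as a field}

Let $A$ be an $(M+1)\times N$ matrix of independent standard Gaussians, independent of $t$ and $g$, and let $K_0=A^TA/n$. This is an unplanted model, and $\|K_0\|\le5$ with overwhelming probability.

Given $x\ne0$, put $e=x/\|x\|$ and $\xi=\|Ae\|$. The matrices $Ae$ and $AP_x$ are independent. Rotate the rows of $A$ so that $Ae$ points along the first axis, and separate the first row. This gives
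\begin{equation}
K_0=K_x+\frac1n w_xw_x^T,\qquad w_x=\xi e+\zeta_x .
\label{eq:split}
\end{equation}
Here $K_x$ has the law~\eqref{eq:K} with $x$ in place of $t$, $\xi^2$ is chi-squared with $M+1$ degrees of freedom, and $\zeta_x$ is a standard Gaussian vector in $x^\perp$. Given $x$, these three objects are independent. We may therefore take $K=K_t$. Since $K_xx=0$,
\begin{equation}
\frac12s^TK_0s-\kappa\,x^TK_0s+\frac{\kappa^2}2x^TK_0x
=\frac12s^TK_xs+\frac1{2n}\big[w_x\cdot(s-\kappa x)\big]^2 .
\label{eq:id}
\end{equation}
The left side is the unplanted model in the field $\kappa K_0x$. Define
\[
\phi(B,h)=\mathcal F\big(\tfrac12s^TBs-h\cdot s\big),\qquad
\Phi(x)=\phi(K_0,\eta g+\kappa K_0x).
\]
As a function of $h$, $\phi$ is concave and $\sqrt N$-Lipschitz. We add a constant to $D$ so that $\phi(0,0)=0$. Then $|\phi(B,h)|\le N\|B\|/2+\sqrt N\|h\|$, so exponentially unlikely events contribute $o(1)$ to the expectations below.

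Let $v\sim\mathcal N(0,I_N)$ be independent of everything else. The next two lemmas hold under the hypotheses of Theorem~\ref{thm:barrier}, uniformly in $D$. They are proved in Secs.~\ref{app:gauss} and \ref{app:ising}.

\begin{lemma}
\label{lem:gauss}
$\E\Phi(v)+\frac12\alpha\kappa^2N\ge\E\Phi(0)+2b\kappa^2N-o(N)$.
\end{lemma}

\begin{lemma}
\label{lem:ising}
There is $C=C(T,\eta)$ such that $|\E\Phi(t)-\E\Phi(v)|\le C\kappa^4N+o(N)$ for all sufficiently small $|\kappa|$.
\end{lemma}

\subsection{Stability of $m=0$}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix $\delta>0$. We first check that $\Phi(t)$ and $\Phi(0)$ lie within $\delta N$ of their means with overwhelming probability. For fixed $t$, both are $O(\sqrt N)$-Lipschitz functions of the Gaussian entries of $(A,g)$ on the convex set $\{\|K_0\|\le5\}$. Gaussian concentration for a Lipschitz extension gives concentration about the conditional mean. The function $t\mapsto\E[\Phi(t)\mid t]$ is concave and $O(\sqrt N)$-Lipschitz on $\R^N$, so it concentrates by Talagrand's inequality for convex Lipschitz functions.

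Now take $x=t$ in Eq.~\eqref{eq:id}. We have $w_t\cdot(s-\kappa t)=\xi\sqrt N(m-\kappa)+\zeta_t\cdot s$. With overwhelming probability $\xi^2\le n$, and then the last term of Eq.~\eqref{eq:id} is at most $N(m-\kappa)^2+(\zeta_t\cdot s)^2/n$. Averaging in the minimizing state of $F(\kappa)$ gives
\[
F(\kappa)\ge\Phi(t)+\frac{\kappa^2}2t^TK_0t-\frac1n\langle(\zeta_t\cdot s)^2\rangle .
\]
That state depends only on $(t,K,g)$, so given $t$ it is independent of $\zeta_t$. Jensen's inequality gives $\E\exp[\langle(\zeta_t\cdot s)^2\rangle/4N]\le\sqrt2$. Hence the subtracted term is at most $\delta N$ with overwhelming probability. Likewise $t^TK_0t=\xi^2N/n\ge(\alpha-\delta)N$.

In the other direction, use the minimizing state of $\Phi(0)$ as a trial state. Since $K\preceq K_0$,
\[
F(0)\le\Phi(0)+N\langle m^2\rangle .
\]
This state is independent of $t$, so $\E\exp[N\langle m^2\rangle/4]\le\sqrt2$. Thus $\langle m^2\rangle\le\delta$ with overwhelming probability.

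Combining these bounds with the two lemmas gives $F(\kappa)-F(0)\ge(2b\kappa^2-C\kappa^4-6\delta)N$. Choose $\kappa_0$ small enough that $C\kappa_0^2\le b/2$, and take $\delta=b\kappa^2/12$.
\end{proof}

\section{Quantum annealing}
\label{sec:gap}

\subsection{Admissible paths}

Fix an integer $k\ge1$ and a constant $\Lambda\ge1$. The annealer has at most $\Lambda N$ qubits, of which $N$ are problem qubits. Let $H_0=-\sum_iX_i$, summed over all of them. We consider continuous paths
\begin{equation}
H(u)=H_0+a(u)\,[H_P+D(u)],\qquad 0\le u\le1,
\label{eq:path}
\end{equation}
with $0\le a(u)\le1$ and $a(0)=0$. Let $\mathcal L$ be a real linear space of Hermitian operators. We call the path \emph{$(\mathcal L,c)$-admissible} if each $D(u)$ is a sum of terms acting on at most $k$ qubits, has norm at most $\Lambda N$, and lies within norm distance $cN$ of $\mathcal L$.

This form includes the usual catalyzed path $(1-u)H_0+uH_P+u(1-u)H_C$, for any $k$-local $H_C$ of norm $O(N)$ in $\mathcal L\ni H_0$. It includes the nonstoquastic paths of Refs.~\cite{seki,nt} when their parameter $\lambda$ is bounded away from zero. An instance-independent $D(u)$ with $\|dD/du\|=O(N)$ meets the last condition automatically, because it stays close to the span of boundedly many of its values. Sufficiently small coupler errors can be absorbed into $D(u)$.

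The \emph{gap} is the difference between the two lowest eigenvalues of $H(u)$, counted with multiplicity. When it is positive, let $q(u)$ be the probability that measuring the ground state gives $|m|\ge\kappa$.

\begin{theorem}
\label{thm:gap}
Fix $\alpha\in(0,1)$, $\eta>0$, $k$, and $\Lambda$, and let $M=\lfloor\alpha N\rfloor$. Fix $\kappa\in(0,\kappa_0]$, where $\kappa_0$ is given by Theorem~\ref{thm:barrier} at $T=0$. There is $c>0$ such that, for any $\mathcal L$ of dimension at most $cN$ chosen independently of $(t,K,g)$, the following hold with overwhelming probability for all $(\mathcal L,c)$-admissible paths simultaneously.

(i) If the gap is at least $e^{-cN}$ throughout $[0,u]$, then $q(u)\le e^{-cN}$.

(ii) If $\eta\le\frac{\alpha}{8}\,9^{-1/\alpha}$, then every ground state of $H_P$ has $|m|>\frac12$. Consequently, every such path that ends at $H_P$ has minimum gap less than $e^{-cN}$.
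\end{theorem}

Because all paths are covered at once, the schedule and the coefficients in $\mathcal L$ may be optimized by someone who knows $t$. Part (i) shows that the small gap comes before any macroscopic overlap develops. It is therefore not the harmless splitting between states near $t$ and $-t$.

\subsection{From the barrier to the gap}

\begin{proof}
Put $\Delta=b\kappa^2$, and call the two sets $|m\mp\kappa|\le\sqrt\Delta/2$ the \emph{windows}. Since $b\le1/4$, both lie in $|m|\ge\kappa/2$. Let $H=H_0+a(H_P+D)$ be a point of an admissible path, with lowest eigenvalue $E_0$.

\emph{Step 1: the windows cost extensive energy.} We claim that there is $\delta>0$, not depending on $c$, such that with overwhelming probability
\begin{equation}
\langle\varphi,(H-E_0)\varphi\rangle\ge\delta N\|\varphi\|^2
\label{eq:window}
\end{equation}
for all such $H$ and all $\varphi$ supported in one window.

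We may assume $\|K\|\le5$ and $\sum_i|g_i|\le N$, so that $\|H_P+D\|\le(3+\eta+\Lambda)N$. Let $a_0=\kappa^2/[32(3+\eta+\Lambda)]$. The total spin of the problem qubits satisfies
\[
\Big(\sum_{i\le N}X_i\Big)^2+N^2m^2\preceq N(N+2).
\]
So a unit vector supported in a window has $H_0$-energy at least $\kappa^2N/8-1$ above the minimum. For $a\le a_0$ the other terms reduce this excess by at most $\kappa^2N/16$, which proves Eq.~\eqref{eq:window} in that case.

For $a\ge a_0$, write $H/a=H_P+D'$ with $D'=D+H_0/a$. Then $D'$ is within $cN$ of the ball of radius $RN$ in $\mathcal L+\R H_0$, where $R=\Lambda/a_0+\Lambda+1$. This ball has a $(\Delta N/8)$-net with at most $(1+16R/\Delta)^{cN+1}$ points. If $c$ is small enough, a union bound gives Theorem~\ref{thm:barrier}, at $T=0$ and for both $\pm\kappa$, at every net point $D''$. Since $F(0)$ is at least the lowest eigenvalue of $H_P+D''$,
\[
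H_P+D''+N(m\mp\kappa)^2\succeq\lambda_{\min}(H_P+D'')+\Delta N .
\]
Take $c\le\Delta/8$. Then some net point has $\|D'-D''\|\le\Delta N/4$, so the same inequality holds for $D'$ with $\Delta N/2$ in place of $\Delta N$. In the corresponding window the pinning term is at most $\Delta N/4$. This gives Eq.~\eqref{eq:window} with constant $a_0\Delta/4$.

\emph{Step 2: the ground state decays inside the windows.} This step and the next are a standard tunneling argument; compare Ref.~\cite{cb}. Let $\psi$ be a normalized ground state. Let $\psi_j$ be its projection onto $|m-\kappa|\le2kj/N$, and put $S_j=\|\psi_j\|^2$. The only nondiagonal part of $H$ is $H_0+aD$. It has norm at most $2\Lambda N$ and changes $m$ by at most $2k/N$. Hence, as long as $\psi_j$ lies in the window,
\[
0=\langle\psi_j,(H-E_0)\psi\rangle\ge\delta NS_j-2\Lambda N\sqrt{S_j}\sqrt{S_{j+1}-S_j}.
\]
Thus $S_{j+1}\ge(1+\delta^2/4\Lambda^2)S_j$ for $1\le j\le\sqrt\Delta N/4k$. Since $S_j\le1$ for all $j$, $S_1$ is exponentially small. The same holds at $-\kappa$.

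\emph{Step 3: a trial state.} Let $\Pi$ project onto $|m|\ge\kappa$, and let $q=\|\Pi\psi\|^2$. The vector $\varphi=(\Pi-q)\psi$ is orthogonal to $\psi$ and has squared norm $q(1-q)$. Moreover,
\[
\langle\varphi,(H-E_0)\varphi\rangle=-\langle\Pi\psi,H(1-\Pi)\psi\rangle .
\]
Only amplitudes with $\big||m|-\kappa\big|\le2k/N$ contribute to the right side. Step 2 and the variational principle give
\[
\mathrm{gap}\cdot q(1-q)\le e^{-c'N},
\]
where $c'>0$ does not depend on $c$. Take $c\le c'/3$. If the gap is at least $e^{-cN}$ on $[0,u]$, then $q$ is continuous there and $q(1-q)\le e^{-2cN}$. Since $q(0)\le2e^{-\kappa^2N/2}$, $q$ never reaches $\frac12$. So $q(u)\le2e^{-2cN}\le e^{-cN}$, which is (i).

For (ii), let $|m(s)|\le\frac12$. Then $s^TKs\ge\frac34Y$, where $Y$ is chi-squared with $M$ degrees of freedom, and $\Pr(Y\le xM)\le(ex)^{M/2}$. Take $x=9^{-1/\alpha}/e$. The bound is $O(3^{-N})$, so with overwhelming probability every such $s$ has
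\[
H_P(s)\ge\tfrac38xM-\eta N>0 .
\]
One of $\pm t$ has $H_P\le0$, so no such $s$ is a ground state. The last assertion follows from (i), because $\kappa\le\frac12$.
\end{proof}

\section{Computational properties}
\label{sec:alg}

\subsection{A subexponential algorithm}

We count arithmetic operations on real numbers, and allow Gaussian and uniform random samples.

\begin{theorem}
\label{thm:alg}
There is an absolute constant $C$ such that for every $\epsilon\in(0,1)$ there is a randomized classical algorithm, running in time $2^{\epsilon N}$ for large $N$, with the following property. Suppose that $1\le M\le N$ and
\begin{equation}
M\ln(1/\sigma)\ge2^{C/\epsilon}N .
\label{eq:cond}
\end{equation}
Then, with overwhelming probability over $K$, for every symmetric $K'$ with $\|K'-K\|\le\sigma$, the algorithm on input $(K',\sigma)$ outputs the set
\[
\mathcal S=\{s\in\{\pm1\}^N:\ s^TK's\le\sigma N\}
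\]
with probability at least $1-2^{-N}$. This set contains $\pm t$ and every ground state of $K'$, and all its members satisfy $m(s)^2\ge1-\epsilon$.
\end{theorem}

For $M=\alpha N$, condition~\eqref{eq:cond} asks only for a constant error $\sigma$. The exponent of the running time is then $O\big(1/\log(\alpha\log(1/\sigma))\big)$ for small $\sigma$. If $\sigma=o(1)$, letting $\epsilon$ decrease slowly gives time $2^{o(N)}$. The output yields an exact ground state of the stored instance, which is $\pm t$ when $K'=K$.

The theorem also covers the noisy spiked Wishart model. If the samples have standard deviation $\sigma$ along $t$ instead of zero, then $K$ changes by $O(\sigma)$ in norm.

\subsection{Low energies as large Fourier coefficients}

Let $\Tor=\R/\Z$. For a probability measure $\mu$ on $\Tor^N$ and $z\in\Z^N$, write $\hat\mu(z)=\E_\mu e^{2\pi i z\cdot x}$. Let $Q$ be positive definite, and let $\mu$ be the law of a Gaussian vector of covariance $Q/2\pi^2$, reduced modulo $1$. This measure is easy to sample, and
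\begin{equation}
\hat\mu(z)=e^{-z^TQz},\qquad \text{density of }\mu\le\Theta(Q):=\sum_{z\in\Z^N}e^{-z^TQz}.
\label{eq:theta}
\end{equation}
Low-energy states are thus large Fourier coefficients of $\mu$. The next lemma finds them. Apart from a weak bound on the density, it assumes nothing about $\mu$. In this respect it is an analog, on the torus, of agnostic parity learning~\cite{fgkp}.

\begin{lemma}
\label{lem:fourier}
Fix an integer $r\ge2$, and put $L=\lceil(2+\log_2r)e^r\rceil$ and $\nu=2^{-L-2}r^{-2}$. Suppose that independent samples are available from a measure $\mu$ on $\Tor^N$ with density at most $e^{\nu N}$. In time $2^{5.9N/r}$ one can produce a list that, with probability at least $1-2^{-N}$, contains every $s\in\{\pm1\}^N$ with $|\hat\mu(s)|\ge e^{-\nu N}$.
\end{lemma}

The proof is in Sec.~\ref{app:fourier}. It remains to bound $\Theta$, which is the partition function of the same model with integer spins.

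\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $r=\lceil6/\epsilon\rceil$, let $\nu$ be as in Lemma~\ref{lem:fourier}, and put $\delta=\nu/3<1/64$. Choose $C$ so that $2^{C/\epsilon}\ge6\ln(1/\delta)$ for all $\epsilon\in(0,1)$. Then Eq.~\eqref{eq:cond} gives $\sigma^M\le\delta^{6N}$. Set
\[
Q=\delta\,(K'/\sigma+2I)\succeq Q_0:=\delta\,(K/\sigma+I).
\]
Every $s\in\mathcal S$ has $s^TQs\le\nu N$. Call $z\in\Z^N$ \emph{far} if $\|P_tz\|^2>\delta^2N$, and \emph{near} otherwise.

By Eq.~\eqref{eq:K},
\[
\E\, e^{-z^TQ_0z}=e^{-\delta\|z\|^2}\Big(1+\frac{2\delta\|P_tz\|^2}{\sigma n}\Big)^{-M/2}.
\]
Also $\sum_{l\in\Z}e^{-\delta l^2}\le1+\sqrt{\pi/\delta}\le1/\delta$. So the far terms of $\Theta(Q_0)$ have total expectation at most $\delta^{-N}(\sigma/\delta^3)^{M/2}\le\delta^{N/2}$. With overwhelming probability their sum is less than $e^{-\nu N}$. We assume this event, which does not involve $K'$. No member of $\mathcal S$ can then be far, so $1-m(s)^2\le\delta^2\le\epsilon$ on $\mathcal S$.

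For near $z$, let $\bar z=t\cdot z/N$ and let $j$ be an integer closest to $\bar z$. Each integer $t_iz_i$ is at least as far from $\bar z$ as $j$ is. Hence $N(\bar z-j)^2\le\|P_tz\|^2$, and
\[
\|z-jt\|^2\le2\delta^2N,\qquad\|z\|^2\ge N\bar z^2\ge Nj^2/4 .
\]
With $\gamma=\ln(4/\delta)$, the number of integer vectors of squared norm at most $2\delta^2N$ is at most
\[
e^{2\gamma\delta^2N}\Big(\sum_{l\in\Z}e^{-\gamma l^2}\Big)^N\le e^{\delta N/4}(1+3\delta/4)^N\le e^{\delta N}.
\]
The near terms therefore sum to at most $e^{\delta N}\sum_je^{-\delta Nj^2/4}\le2e^{\delta N}$.

It follows that $\Theta(Q)\le\Theta(Q_0)\le e^{\nu N}$. Apply Lemma~\ref{lem:fourier} to the measure in Eq.~\eqref{eq:theta}, and keep the members of the list that lie in $\mathcal S$. Finally, $t^TK't\le\sigma N$, so $\mathcal S$ contains $\pm t$ and every minimizer of $s^TK's$.
\end{proof}

\section{Discussion}

The metastability of the WPE at $\alpha<1$ is not a feature of one dynamics or one driver. It follows from two facts: the planted vector hides in a kernel of extensive dimension, and any thermal or static noise bounds the response to a random field. The barrier is still not a measure of intrinsic difficulty, since an algorithm that never moves in the energy landscape solves the problem in subexponential time.

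Precision plays a larger role than was apparent in Ref.~\cite{wpe}, where it determined the location of the hardness peak. By Theorem~\ref{thm:alg}, exponential hardness is impossible when $M\ln(1/\sigma)/N\to\infty$. At fixed $\alpha$, a WPE benchmark can be exponentially hard only if the error in its couplers does not vanish.

Several cases remain open. Theorem~\ref{thm:gap} needs $\eta>0$, and we have not excluded a catalyst that works only in a perfectly calibrated device. The theorem concerns the gap, so it does not rule out diabatic protocols. It does not cover catalysts built from the individual couplers, such as counterdiabatic terms. Its exponent depends on $\eta$, so we make no comparison between an annealer and a classical solver that both suffer the same fixed error. Theorem~\ref{thm:alg} is asymptotic and not competitive at benchmark sizes, and it is consistent with the conjecture that the noisy problem has no polynomial-time algorithm~\cite{bkw}.

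\section{Appendix}

\subsection{A Gaussian planted vector}
\label{app:gauss}

We begin with the bound on the response. Fix $B$, and let $h$ be a centered Gaussian vector, independent of $g$, with covariance at most $\theta I$. We claim that
\begin{equation}
\E\,\phi(B,\eta g+h)\ge\E\,\phi(B,\eta g)-\tfrac12\chi_0\theta N .
\label{eq:susc}
\end{equation}
If $\eta>0$, concavity and the Lipschitz bound give
\[
\E\,\phi(B,\eta g+h)\ge\E\,\phi\big(B,\sqrt{\eta^2+\theta}\,g\big)\ge\E\,\phi(B,\eta g)-\frac{\theta N}{2\eta}.
\]
If $T>0$, the Golden-Thompson inequality gives $\phi(B,\eta g+h)\ge\phi(B,\eta g)-T\ln\langle e^{h\cdot s/T}\rangle$, where the Gibbs average is taken at $h=0$. By Jensen's inequality the mean of the last logarithm is at most $\theta N/2T^2$. This proves Eq.~\eqref{eq:susc}.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Use Eq.~\eqref{eq:split} with $x=v$, and write $w=w_v$. The joint law of $(K_v,e)$ is rotation invariant. So, given $K_v$, the vector $e$ is uniform on the unit sphere of $\ker K_v$, which has dimension $N-M$.

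Add an independent standard Gaussian multiple of $e$ to $\zeta_v$. The result is a vector $\zeta\sim\mathcal N(0,I_N)$ independent of $(K_v,e)$. Let $\xi'\ge0$ be independent of everything else, with $\xi'^2$ chi-squared with $N-M$ degrees of freedom, and put
\[
\tilde w=\sqrt{\frac{\alpha}{1-\alpha}}\;\xi'e+\zeta .
\]
Then $\E\|w-\tilde w\|^2=o(N)$. Given $(K_v,g)$, the vector $\tilde w$ is centered Gaussian with covariance at most $(1-\alpha)^{-1}I$. This is where $\alpha<1$ is essential.

Using the minimizing state of $\phi(K_v,\eta g)$ as a trial state for $\Phi(0)$ gives
\begin{equation}
\E\Phi(0)-\E\,\phi(K_v,\eta g)\le\frac{\E\langle(w\cdot s)^2\rangle}{2n}
\le\frac{\E\langle(\tilde w\cdot s)^2\rangle+N\,\E\|w-\tilde w\|^2}{n}=o(N).
\label{eq:row}
\end{equation}
Next, in Eq.~\eqref{eq:id} use $Y^2/2n\ge\lambda Y-\lambda^2n/2$ with $Y=w\cdot(\kappa v-s)$. For every real $\lambda$,
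\[
\Phi(v)+\frac{\kappa^2}2v^TK_0v\ge\phi(K_v,\eta g+\lambda w)+\lambda\kappa\,w\cdot v-\frac{\lambda^2n}2 .
\]
We have $\E\,v^TK_0v=\alpha N+o(N)$ and $\E\,w\cdot v=\E\,\xi\|v\|=\sqrt\alpha N+o(N)$. Replacing $w$ by $\tilde w$ inside $\phi$ changes its mean by $o(N)$. Equations~\eqref{eq:susc} and \eqref{eq:row} now give
\[
\E\Phi(v)+\frac{\alpha\kappa^2}2N\ge\E\Phi(0)+\Big[\lambda\kappa\sqrt\alpha-\frac{\lambda^2}2\Big(1+\frac{\chi_0}{1-\alpha}\Big)\Big]N-o(N).
\]
The maximum of the bracket over $\lambda$ is $2b\kappa^2$.
\end{proof}

\subsection{From a Gaussian vector to an Ising vector}
\label{app:ising}

\begin{proof}[Proof of Lemma~\ref{lem:ising} when $\eta>0$]
Condition on $K_0$ with $\|K_0\|\le5$. Let $\tau=\eta/5$ and $|\kappa|\le\tau$. In law,
\[
\eta g=\tau K_0g_1+(\eta^2I-\tau^2K_0^2)^{1/2}g_2 ,
\]
with independent standard Gaussian vectors $g_1,g_2$. After averaging over $g_2$, $\Phi(x)$ is therefore a $5\sqrt N$-Lipschitz function of $\kappa x+\tau g_1$.

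Let $\varrho^2=\kappa^2/(\kappa^2+\tau^2)\le\frac12$, and let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the chi-squared divergence of $\kappa t_i+\tau g_{1i}$ from $\kappa v_i+\tau g_{1i}$ equals
\[
\sum_{j\ge1}\varrho^{2j}\,[\E h_j(t_i)]^2 .
\]
The terms with $j$ odd or $j=2$ vanish, and $h_j(1)^2\le2$ by Cram\'er's bound~\cite{as}. The sum is thus at most $2\varrho^8/(1-\varrho^4)\le3(\kappa/\tau)^8$. So the relative entropy of $\kappa t+\tau g_1$ with respect to $\kappa v+\tau g_1$ is at most $3N(\kappa/\tau)^8$.

The second vector is Gaussian with covariance at most $2\tau^2I$. By Talagrand's Gaussian transportation inequality~\cite{conc}, the Wasserstein distance between the two is at most $[12\tau^2N(\kappa/\tau)^8]^{1/2}$. The conditional means of $\Phi(t)$ and $\Phi(v)$ therefore differ by at most $18\tau^{-3}\kappa^4N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ising} when $\eta=0$ and $T=1/\beta>0$]
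We use Lindeberg's replacement method~\cite{chatterjee}. Below, $C$ denotes constants depending only on $T$. Let
\[
f(y)=-\beta\,\phi(K_0,K_0y)=\ln\Tr\exp\big[-\beta\big(D+\tfrac12s^TK_0s-y^TK_0s\big)\big].
\]
It suffices to prove that
\begin{equation}
\E\,|\partial_i^4f(y)|\le C\qquad\text{for all $i$ and all }y\in[-1,1]^N .
\label{eq:fourth}
\end{equation}
To see this, let $v_i'$ be $v_i$ clipped at $\pm1/(2|\kappa|)$ and rescaled to unit variance. For small $|\kappa|$ we have $|\kappa v_i'|\le1$, $\E v_i'^4\le C$, and $\E(v_i-v_i')^2\le C\kappa^6$. The Lipschitz bound gives $|\E\Phi(v)-\E\Phi(v')|\le C\kappa^4N$. The first three moments of $t_i$ and $v_i'$ agree. Exchange them one coordinate at a time, using Taylor's formula with integral remainder and Eq.~\eqref{eq:fourth}. This gives $|\E\Phi(t)-\E\Phi(v')|\le C\kappa^4N$.

To prove Eq.~\eqref{eq:fourth}, let $\mathcal Z(z)$ be the trace in $f$ with $y_i$ replaced by $y_i+z$, for complex $z$. For Hermitian $B_1,B_2$ one has $|\Tr e^{B_1+iB_2}|\le\Tr e^{B_1}$, so $|\mathcal Z(z)|\le\mathcal Z(\operatorname{Re}z)$. Put
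\[
\Omega=\max_{-1\le x\le1}\mathcal Z(x)/\mathcal Z(0)\ge1 .
\]
Cauchy's estimates on the unit disk give $|\mathcal Z^{(j)}(0)|/\mathcal Z(0)\le j!\,\Omega$. Hence $|\partial_i^4f(y)|\le C\Omega^4$.

Let $K^{(i)}$ be $K_0$ with row and column $i$ set to zero. Write $\mathcal Z_i$ and $\langle\cdot\rangle_i$ for the trace and the Gibbs average with $K^{(i)}$ in place of $K_0$. They depend neither on $y_i$ nor on column $i$ of $A$. For $|x|\le1$, this replacement changes the Hamiltonian by a diagonal operator bounded in absolute value by
\[
V(s)=3(K_0)_{ii}+3|U(s)|+|U(y)|,\qquad U(s)=\sum_{j\ne i}(K_0)_{ij}s_j .
\]
The Golden-Thompson and Peierls-Bogoliubov inequalities give
\[
\mathcal Z(x)\le\mathcal Z_i\langle e^{\beta V}\rangle_i,\qquad
\mathcal Z(0)\ge\mathcal Z_i\,e^{-\beta\langle V\rangle_i}.
\]
By Jensen's inequality, $\Omega^4\le\langle e^{8\beta V}\rangle_i$.

Condition on the other columns of $A$, and suppose $\|K^{(i)}\|\le5$. For each $s$, the variables $U(s)$ and $U(y)$ are centered Gaussians of variance at most $5N/n$. Also $n(K_0)_{ii}$ is chi-squared with $M+1\le n$ degrees of freedom. By H\"older's inequality, the conditional mean of $e^{8\beta V(s)}$ is at most $C$ for every $s$. So the conditional mean of $\Omega^4$ is at most $C$.

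On the exponentially unlikely event $\|K^{(i)}\|>5$, apply Cauchy's estimates on the disk of radius $(\beta\sqrt N\|K_0\|)^{-1}$ instead. There $|\mathcal Z(z)|\le3\mathcal Z(0)$, so $|\partial_i^4f|\le CN^2\|K_0\|^4$. This event contributes $o(1)$ to the mean, and Eq.~\eqref{eq:fourth} follows.
\end{proof}

\subsection{Finding the large Fourier coefficients}
\label{app:fourier}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Call $s\in\{\pm1\}^N$ \emph{heavy} if $|\hat\mu(s)|\ge e^{-\nu N}$. Divide the coordinates into $r$ sets of nearly equal size. For each such set $I$ we will produce a list of at most $e^{4N/r^2}$ sign vectors that contains the restriction to $I$ of every heavy $s$. The output is the product of these $r$ lists. It has at most $e^{4N/r}\le2^{5.8N/r}$ members.

\emph{Blocks.} Fix $I$, and let $q_j=r2^{L-j+2}$ for $1\le j\le L$. Then
\[
\sum_{j=1}^L\frac1{\log_2q_j}\ge\ln\Big(1+\frac{L}{2+\log_2r}\Big)\ge r .
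\]
So the complement of $I$ can be partitioned into nonempty blocks $I_1,\dots,I_L$ with $|I_j|\le\lceil N/(r\log_2q_j)\rceil$. In $\Tor^{I_j}$, take the grid of spacing $1/q_j$, translated by an independent uniformly random shift. It has $G_j=q_j^{|I_j|}\le q_j2^{N/r}$ points.

\emph{Eliminating a block.} Given the shifts, we define measures $\mu_0=\mu,\mu_1,\dots,\mu_L$, where $\mu_j$ lives on the coordinates outside $I_1\cup\dots\cup I_j$. Write a sample of $\mu_{j-1}$ as $(x,y)$ with $x\in\Tor^{I_j}$, and give it a label $\ell$. With probability $\frac12$ the label is the grid point nearest to $x$. Otherwise it is a uniformly random grid point. Thus each label has probability $p_\ell\ge1/(2G_j)$. To define $\mu_j$, draw $\ell$ with probability $p_\ell$, draw $y$ and $y'$ independently from the law of $y$ given $\ell$, and take $y-y'$.

\emph{The density does not grow.} Suppose $\mu_{j-1}$ has density at most $e^{\nu N}$. Then the density of $y$ given $\ell$ is at most $e^{\nu N}/(G_jp_\ell)$, and so is that of $y-y'$ given $\ell$. Summing over $\ell$ with weights $p_\ell$ shows that $\mu_j$ has density at most $e^{\nu N}$. By Parseval's identity,
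\begin{equation}
\sum_{z\in\Z^I}|\hat\mu_L(z)|^2\le e^{\nu N}.
\label{eq:parseval}
\end{equation}

\emph{Heavy coefficients survive.} Fix a heavy $s$, and use the same letter for its restrictions. By the Cauchy-Schwarz inequality,
\[
\hat\mu_j(s)=\sum_\ell p_\ell\,\big|\E[e^{2\pi i s\cdot y}\mid\ell]\big|^2\ge\big|\E\,e^{2\pi i(s\cdot\ell+s\cdot y)}\big|^2 .
\]
Uniformly random labels contribute zero to the last expectation, because $s_i=\pm1$ and $q_j>1$. For a nearest grid point, averaging over the $j$th shift makes $\ell-x$ uniform on the centered cube of side $1/q_j$, and independent of $(x,y)$. The shift average of the last expectation is therefore
\[
\frac12\,\hat\mu_{j-1}(s)\Big(\frac{\sin(\pi/q_j)}{\pi/q_j}\Big)^{|I_j|}.
\]
For $q\ge4$ we have $\sin(\pi/q)/(\pi/q)\ge e^{-2/q^2}$. Let $\omega_j$ be the mean of $|\hat\mu_j(s)|$ over all the shifts. Jensen's inequality gives $\omega_j\ge\frac14\omega_{j-1}^2e^{-4N/q_j^2}$. Iterating,
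\[
-\ln\omega_L\le2^L\nu N+\sum_{j=1}^L2^{L-j}\Big(\ln4+\frac{4N}{q_j^2}\Big)
\le\frac{N}{4r^2}+2^L\ln4+\frac N{2r^2}\le\frac N{r^2}.
\]
Put $\omega=e^{-N/r^2}$. Since $0\le\hat\mu_L(s)\le1$, we have $\hat\mu_L(s)\ge\omega/2$ with probability at least $\omega/2$ over the shifts.

\emph{Sampling.} To obtain $R\ge N^2G_j$ samples of $\mu_j$, take $R$ labeled samples of $\mu_{j-1}$ as queries and $4R$ more as a table. Pair the $i$th query with label $\ell$ with the $i$th table entry with that label, and output the differences. With an unlimited table, the outputs would be exactly independent with law $\mu_j$. Since $p_\ell R\ge N^2/2$, Chernoff's bound shows that each label occurs at most $2p_\ell R$ times among the queries and at least $2p_\ell R$ times in the table, except with probability $e^{-\Omega(N^2)}$. Outside this event the finite table suffices. So, up to this error, $5^LR$ samples of $\mu$ yield $R$ independent samples of $\mu_L$.

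\emph{The list.} Take $R=\lceil N^2\max(\omega^{-2},G_1,\dots,G_L)\rceil$. For every $z\in\{\pm1\}^I$, estimate $\hat\mu_L(z)$ by the sample mean of $\cos(2\pi z\cdot y)$. By Hoeffding's inequality, all estimates are accurate to $\omega/8$, except with probability $e^{-\Omega(N^2)}$. Keep those $z$ whose estimate is at least $3\omega/8$. Every $z$ with $\hat\mu_L(z)\ge\omega/2$ is kept. By Eq.~\eqref{eq:parseval}, at most $16e^{\nu N}\omega^{-2}$ vectors are kept.

Repeat this $\lceil N^2/\omega\rceil$ times with fresh shifts and samples, and take the union. It has at most $e^{4N/r^2}$ members. It misses the restriction of a given heavy $s$ with probability $e^{-\Omega(N^2)}$, so a union bound covers all heavy $s$, all repetitions, and all $I$.

Up to polynomial factors, the work for each $I$ is $\omega^{-1}R\,2^{|I|}\le2^{4N/r}$. Together with forming the product of the lists, this is at most $2^{5.9N/r}$ for large $N$. We stop the algorithm if it exceeds this time, which happens only on the exceptional events above.
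\end{proof}

\end{document}
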